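# Approximating Ordered Weighted Norms for Overlapping Groups: Thresholds and Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlapping-group versions of the $k$-support and OWL norms are NP-hard to compute, and their known exact formulations grow exponentially with treewidth. We leave the groups unrestricted and ask how the difficulty depends on the OWL *weights*. For every efficiently computable weight sequence, we determine the threshold for polynomial-time approximation, assuming the Exponential Time Hypothesis. An approximation scheme exists exactly when the partial sums $h(k)$ of the weights satisfy $h(2k)/h(k)\to1$ or $h(2k)/h(k)\to2$. Among the power laws $h(k)=k^a$, the hardest has $a=1/(e-1)$. The threshold is approached by a second-order cone formulation that samples groups instead of selecting them. It has near-linear size for power laws and for the $k$-group support norm. For the $\ell_\infty$ variants, we prove unconditionally that no polynomial-size linear or second-order cone formulation does better.

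## 1 Introduction

The latent group lasso [13] favors vectors whose support is covered by a few groups from an overlapping collection $\mathcal G$. Two refinements are designed to cope better with correlated variables. The latent $k$-group support norm LG($k$) [18] has atoms supported on unions of $k$ groups. The LGS-OWL norm of Lim and Wright [15] allows unions of any number $j$ of groups, at a price
$$h(j)=w_1+\dots+w_j,\qquad w_1\ge w_2\ge\dots\ge0,\quad w_1>0 .$$
Lim and Wright give hardness results for both norms, and exact formulations when the group intersection graph has small treewidth. They leave approximation for future work.

The groups usually come with the application, whereas the modeler chooses the weights. So it is natural to ask: *which weights make the norm hard, and how hard?* Constant weights give the latent group lasso, and the weights $(1,0,0,\dots)$ give the $\ell_p$ norm. Both extremes are easy, so the difficulty must peak somewhere between them.

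We answer the question with a formula. For the $\ell_p$ variant, with $1/p+1/q=1$, the approximation threshold is $\rho(h)^{-1/q}$, where
$$\rho(h):=\liminf_{k\to\infty}r_h(k),\qquad r_h(k):=\sup_{j\ge1}\Big(1-\big(1-\tfrac1k\big)^j\Big)\frac{h(k)}{h(j)}. \tag{1}$$
The quantity $r_h(k)$ measures how well one can imitate $k$ groups by drawing from them with replacement, when the number of draws is chosen to suit the price $h$.

Section 2 states this result and classifies the weights. Section 3 constructs the approximating norm, Section 4 gives the unconditional lower bound, and Section 5 works out examples. The remaining proofs are in the appendices.

**Related Work.** Both norms belong to the framework of Obozinski and Bach [16]. Baldassarre et al. [3] relate the discrete projection problem to maximum coverage, and Bah et al. [2] study exact and approximate algorithms for it.

The dual of LG($k$) is a maximum coverage value, so its threshold is that of Feige [8]. Our reduction uses his partition gadget. Feige, Lovász and Tetali [9] used the fact that his instances control the whole coverage curve. Cohen-Addad et al. [5] adapted the gadget to parameterized instances. Optimizing over a distribution from which sets are drawn is the convex rounding idea of Dughmi [7]. Barman et al. [4] obtain thresholds for a different problem, in which a concave function is applied to the number of times each element is covered.

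To our knowledge, the threshold for general weights, the resulting classification, and the upper and lower bounds on approximate formulations of these norms are new.

**Notation and Preliminaries.** There are $m$ nonempty groups covering $[n]$, and $N=\sum_{G}|G|$. We fix $p\in(1,\infty]$, rational if finite. For $\mu\in\mathbb R^n_+$, let $\operatorname{cov}_j(\mu)$ be the largest $\mu$-weight of a union of at most $j$ groups. Powers of vectors are entrywise, and $\mu^{1/\infty}$ is the indicator of $\operatorname{supp}\mu$.

To approximate $\Omega(x)$ within a factor $\alpha\ge1$ is to return a number in $[\Omega(x),\alpha\Omega(x)]$. ETH is the hypothesis that 3SAT has no subexponential-time algorithm. The weights form a fixed infinite sequence. In statements about algorithms, they are rational and $w_1,\dots,w_j$ can be computed in time polynomial in $j$.

## 2 Overlapping Group Norms and Their Approximation Thresholds

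Call $h:\{1,2,\dots\}\to(0,\infty)$ *admissible* if $h(j)$ is nondecreasing and $h(j)/j$ is nonincreasing. Equivalently,
$$h(j)/h(k)\ge\min\{1,j/k\}\quad\text{for all }j,k. \tag{2}$$
Let $\Omega_h$ be the norm whose unit ball is
$$\operatorname{conv}\bigcup_{j\ge1}\big\{x:\ \|x\|_p\le h(j)^{-1/q},\ \operatorname{supp}x\text{ is covered by at most $j$ groups}\big\}.$$
By Hölder's inequality, its dual satisfies
$$\Omega_h^*(u)^q=\max_{j\ge1}\ \operatorname{cov}_j(|u|^q)/h(j). \tag{3}$$

Partial sums of OWL weights are admissible and give LGS-OWL. The function $h(j)=\max\{1,j/k\}$ gives LG($k$), because keeping $k$ of $j\ge k$ groups at random shows that $\operatorname{cov}_j\le (j/k)\operatorname{cov}_k$. Taking $j=k$ in (1), and using (2), we always have $1-1/e\le r_h(k)\le1$.

**Theorem 2.1.** *Fix a weight sequence and let $\alpha^*=\rho(h)^{-1/q}$.*

1. *If $\alpha>\alpha^*$, then LGS-OWL can be approximated within $\alpha$ in polynomial time, for all collections of groups, by a second-order cone program.*
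2. *If $\alpha<\alpha^*$, then no polynomial-time algorithm approximates it within $\alpha$, unless ETH fails. If $r_h(k)$ converges, the task is NP-hard.*

*For LG($k$) with $k$ in the input, part 1 and NP-hardness hold with $\alpha^*=(e/(e-1))^{1/q}$.*

The weights with threshold one have a simple description, which needs no regularity assumption.

**Theorem 2.2.** *An admissible $h$ has $\rho(h)=1$ if and only if $h(2k)/h(k)$ converges to $1$ or to $2$.*

**Classification of Weights.** Lim and Wright consider three problems: norm computation, projection onto a norm ball, and the proximal operator. An *approximation scheme* solves such a problem to accuracy $\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. Accuracy $\varepsilon$ means a factor $1+\varepsilon$ for the norm, and Euclidean error $\varepsilon\|y\|_2$ for the two operators applied to $y$.

**Corollary 2.3.** *Every weight sequence falls into one of three classes.*

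1. *The weights are constant or eventually zero. The norm has an exact polynomial-size formulation.*
2. *The weights are not in class 1, and $h(2k)/h(k)$ tends to $1$ or $2$. All three problems have approximation schemes. Computing the norm to a given number of bits is NP-hard. Under ETH, no scheme for the norm runs in time $F(1/\varepsilon)\cdot\mathrm{poly}$ with $F$ computable.*
3. *For all remaining weights, none of the three problems has an approximation scheme, unless ETH fails.*

## 3 Extended Formulations from Sampling

For a probability distribution $\pi$ on $\mathcal G$, write $\pi(i)=\sum_{G\ni i}\pi_G$. Index $i$ is covered by $j$ independent draws with probability $1-(1-\pi(i))^j$, which is concave in $\pi$. Define
$$\widetilde{\operatorname{cov}}_j(\mu):=\max_\pi\sum_i\mu_i\big(1-(1-\pi(i))^j\big).$$

**Lemma 3.1.** *For all $j,k\ge1$, we have $\big(1-(1-1/k)^j\big)\operatorname{cov}_k\le\widetilde{\operatorname{cov}}_j\le\operatorname{cov}_j$.*

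*Proof.* The sum is the expected weight covered by $j$ draws, which gives the upper bound. For the lower bound, take $\pi$ uniform on an optimal collection of at most $k$ groups. Then $\pi(i)\ge1/k$ on their union. $\square$

We turn $\widetilde{\operatorname{cov}}_j$ into a convex body. Consider the following constraints on $x$ and on nonnegative variables $t,\pi,s,\eta$:
$$\begin{gathered}\sum_G\pi_G=t,\qquad \sum_is_i\le t,\qquad \eta_i\le t,\\ |x_i|\le s_i^{1/p}\eta_i^{1/q},\qquad t-\pi(i)\le(t-\eta_i)^{1/j}\,t^{1-1/j}.\end{gathered} \tag{4}$$
For $p=\infty$, the bound on $x_i$ reads $|x_i|\le\eta_i$. The constraints are convex and homogeneous, so they say that $x\in tB_j$ for a compact convex set $B_j$. At $t=1$, the last constraint is $\eta_i\le1-(1-\pi(i))^j$. Maximizing over $s$ by Hölder's inequality therefore gives
$$\max_{x\in B_j}\langle u,x\rangle=\widetilde{\operatorname{cov}}_j(|u|^q)^{1/q}. \tag{5}$$

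A weighted geometric mean with denominator $j$ can be written with $O(\log 2j)$ three-dimensional second-order cones [1]. Hence (4) has size $O(N+n\log j)$, counting variables and nonzero coefficients.

The single body $B_k$ approximates LG($k$) within $(e/(e-1))^{1/q}$, by (5) and Lemma 3.1. For $p=2$ this factor is less than $1.258$, and the approximating norm is
$$\widetilde\Omega(x)^2=\min_\pi\sum_i\frac{x_i^2}{1-(1-\pi(i))^k}.$$
For general $h$, we combine the bodies $h(j)^{-1/q}B_j$ over a geometric grid of values of $j$.

**Theorem 3.2.** *Let $h$ be admissible, $0<\varepsilon<1/2$, and $K\ge0$ an integer. There is a norm $\widetilde\Omega$ with a second-order cone formulation of size $O(\varepsilon^{-1}N\log^2(m/\varepsilon)+nm^K)$ such that*
$$\Omega_h\le\widetilde\Omega\le\Big((1-2\varepsilon)\inf_{k>K}r_h(k)\Big)^{-1/q}\Omega_h .$$

For any nonnegative loss $L$, a minimizer of $L+\lambda\widetilde\Omega$ thus minimizes $L+\lambda\Omega_h$ within the same factor.

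## 4 Limits of Extended Formulations

A *$d$-conic formulation of size $s$* describes a set as a linear image of an affine slice of a product of $s$ closed convex cones, each of dimension at most $d$. The case $d=3$ includes linear programs and programs with second-order, power and exponential cones. The coefficients need not be computable.

**Theorem 4.1.** *Let $p=\infty$, fix $d$ and an admissible $h$, and let $1\le\alpha<1/\rho(h)$. Write $B$ for the unit ball of $\Omega_h$. No polynomial in $N$ bounds, over all collections of groups, the smallest size of a $d$-conic formulation of a set $B'$ with $B\subseteq B'\subseteq\alpha B$.*

*If $r_h(k)$ converges, then size $2^{N^{\Omega(1)}}$ is necessary for an infinite family of collections. The same bound holds for LG($k$), with $k$ growing, when $\alpha<e/(e-1)$.*

## 5 Thresholds for Particular Weights

**Proposition 5.1.** *Let $h(j)=j^a$ with $0<a<1$, and let $\rho_a=\max_{t>0}(1-e^{-t})/t^a$. Then $r_h(k)\ge\rho_a$ for every $k$, and $r_h(k)\to\rho_a$. Moreover, $\rho_a=1-1/e$ exactly when $a=1/(e-1)$.*

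For power laws, Theorem 3.2 with $K=0$ therefore achieves any factor above the threshold in near-linear size. Any factor below it is NP-hard.

| $a$ | 0 | 0.1 | 0.25 | 0.5 | $1/(e-1)$ | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|---|
| $\rho$ | 1 | 0.856 | 0.731 | 0.638 | 0.632 | 0.662 | 0.772 | 1 |
| threshold, $p=2$ | 1 | 1.081 | 1.170 | 1.252 | 1.258 | 1.229 | 1.138 | 1 |

The spike weights $(1,\frac14,\frac14,\dots)$ used in [15] belong to class 2 of Corollary 2.3. So do all nonconstant weights with a positive limit, the harmonic weights $1/i$, and all positive summable weights.

## 6 Discussion and Extensions

With unrestricted groups, the weights determine the approximation threshold of LGS-OWL through (1), and one sampling construction approaches it for all weights.

Our lower bounds do not cover weights that change with the dimension, such as the linear weights of [15], although Theorem 3.2 still applies to them. The unconditional bound is proved only for $p=\infty$, and it does not cover large semidefinite blocks. Finally, a norm that is close in value may have different faces, so we make no claim about support recovery with $\widetilde\Omega$.

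## A Upper Bounds

*Proof of Theorem 3.2.* Put $J=\lceil m\ln(1/\varepsilon)\rceil$, and let $\mathcal J$ consist of the integers $\lceil(1+\varepsilon)^i\rceil\le J$ with $i\ge0$. The unit ball of $\widetilde\Omega$ is the convex hull of two families:

- the bodies $h(j)^{-1/q}B_j$ for $j\in\mathcal J$;
- the atoms of $\Omega_h$ with $j\le K$, which lie in at most $m^K$ scaled $\ell_p$ balls inside its unit ball.

To formulate it, write $x$ as a sum of one vector per body, impose (4) or an $\ell_p$ constraint on each, and minimize the sum of the costs $h(j)^{1/q}t$. This has the stated size.

By (3), (5) and Lemma 3.1, $\widetilde\Omega^*\le\Omega_h^*$. Conversely, let $k\le m$ attain the maximum in (3) at $u$. If $k\le K$, the two dual norms agree at $u$. Otherwise Lemma 3.1 gives
$$\widetilde\Omega^*(u)^q\ge\Omega_h^*(u)^q\max_{j\in\mathcal J}\big(1-(1-1/k)^j\big)\frac{h(k)}{h(j)} .$$

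It remains to compare this maximum with $r_h(k)$. Replacing any $j>J$ by $J$ loses at most a factor $1-\varepsilon$, since $(1-1/k)^J\le\varepsilon$. Every $j\le J$ has some $j'\in\mathcal J$ with $j/(1+\varepsilon)\le j'\le j$. Replacing $j$ by $j'$ loses at most a factor $1/(1+\varepsilon)$, since $(1-(1-1/k)^j)/j$ is nonincreasing. So the maximum is at least $(1-2\varepsilon)r_h(k)$. Dualizing proves the theorem. $\square$

*Proof of Theorem 2.1, part 1.* Choose a large constant $K$ and a small constant $\varepsilon$. Solve the resulting convex program to sufficient accuracy by the ellipsoid method [11]. For LG($k$), use $B_k$. $\square$

## B Hardness Results

In the constraint satisfaction problems (CSPs) below, each constraint involves two or three distinct variables over an alphabet $\Sigma$. It is given by a nonempty list of satisfying assignments. An instance is *$\gamma$-far* if every assignment violates at least a $\gamma$ fraction of its $M$ constraints. We use three published results.

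- **PCP theorem** (see [6]). For some $\gamma>0$, it is NP-hard to distinguish satisfiable from $\gamma$-far 3SAT instances.
- **Parameterized inapproximability** [12]. Assume ETH. For some $\gamma>0$, no algorithm distinguishes satisfiable from $\gamma$-far CSPs $\Phi$ with two-variable constraints in time $F(M)|\Phi|^{O(1)}$, for any computable $F$.
- **Parallel repetition** [17]. For all $\gamma',\delta>0$ there is an $\ell$, independent of the alphabets, such that the $\ell$-fold repetition of any projection game of value at most $1-\gamma'$ has value at most $\delta$.

The next lemma is a version of Feige's construction. We give a full proof because we need large alphabets, a free choice of $k$, and later its local structure.

**Lemma B.1.** *For $\gamma,\varepsilon\in(0,1)$ there is an $\ell$ with the following property. Given a CSP $\Phi$ and a multiple $k$ of $M^\ell$, one can construct groups and a probability vector $\mu$, in time polynomial in $k$ and $|\Phi|$, such that:*

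- **(Y)** *if $\Phi$ is satisfiable, then $k$ groups cover $\operatorname{supp}\mu$;*
- **(N)** *if $\Phi$ is $\gamma$-far, then $\operatorname{cov}_j(\mu)\le\min\{j/k,\ 1-e^{-j/k}+\varepsilon\}$ for all $j$.*

*Proof.* Put $\Lambda=\ln(1/\varepsilon)$. Choose a power of two $T$ such that $(1-1/T)^{T\lambda}\ge e^{-\lambda}-\varepsilon/3$ for $0\le\lambda\le\Lambda$. Set $D=\lceil3T\Lambda/\varepsilon\rceil$ and $\delta=\varepsilon/(3T^2D^2)$.

Consider the following game. One prover receives a uniform constraint and returns a satisfying assignment for it. The other receives a uniform variable of that constraint and must return the same value for it. If $\Phi$ is $\gamma$-far, this projection game has value at most $1-\gamma/3$. Choose $\ell$ so that its $\ell$-fold repetition then has value at most $\delta$.

In the repeated game, the first question $A$ is uniform over $\kappa=M^\ell$ tuples of constraints. The second question $V$ is a tuple of variables. An answer $\sigma$ to $A$ determines the required answer $\sigma|_V\in\Sigma^\ell$.

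*Construction for $k=\kappa$.* Draw $V$, and then draw $A_1,\dots,A_T$ independently from the law of $A$ given $V$. Independently, draw $\chi:\Sigma^\ell\to[T]$ from a $D$-wise independent uniform family. Polynomials of degree less than $D$ over a field of characteristic two give such a family of polynomial size.

The elements are the outcomes $(V,A_1,\dots,A_T,\chi)$, and $\mu$ is their law. For each question $A$ and answer $\sigma$, the group $G_{A,\sigma}$ contains the elements such that
$$A_t=A\quad\text{and}\quad\chi(\sigma|_V)=t\qquad\text{for some }t.$$

*Completeness.* If an assignment $z$ satisfies the constraints in $A_1,\dots,A_T$, then the element lies in $G_{A_t,z|_{A_t}}$ for $t=\chi(z|_V)$. This proves (Y).

*Soundness.* Each group has weight at most $T\cdot\frac1\kappa\cdot\frac1T$, so $\operatorname{cov}_j\le j/\kappa$.

Now select $j=\lambda\kappa$ groups. The second bound in (N) is trivial for $\lambda>\Lambda$, so assume $\lambda\le\Lambda$. Let $L(A)$ be the set of selected answers to $A$, and put
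$$Y_t=\{\sigma|_V:\sigma\in L(A_t)\},\qquad Z=\sum_t|L(A_t)|.$$
Then $\mathbb EZ=T\lambda$, so $\Pr(Z>D)\le\varepsilon/3$.

Let the first prover return a random member of $L(A)$. Let the second draw a fresh $A'$ given $V$ and return the projection of a random member of $L(A')$. A prover with an empty list answers arbitrarily. For $t\ne t'$, this strategy wins with probability at least
$$D^{-2}\Pr(Z\le D,\ Y_t\cap Y_{t'}\ne\emptyset),$$
and it wins with probability at most $\delta$. By a union bound, with probability at least $1-2\varepsilon/3$ we have $Z\le D$ and the sets $Y_t$ are disjoint.

On this event, $D$-wise independence shows that the element is uncovered with probability $(1-1/T)^{\sum_t|Y_t|}\ge(1-1/T)^Z$ over $\chi$. By Jensen's inequality, the uncovered weight is at least
$$(1-1/T)^{T\lambda}-2\varepsilon/3\ge e^{-\lambda}-\varepsilon.$$

*General $k$.* Take $k/\kappa$ disjoint copies of equal weight. Property (Y) and the bound $j/k$ persist. The other bound persists by concavity of $1-e^{-\lambda}$. $\square$

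If some element lies in no group, then $\Phi$ is unsatisfiable and a reduction can answer at once. So we may assume that the groups cover all elements. We record three consequences of the lemma and of admissibility.

First, define
$$\theta:=\max_j\ \operatorname{cov}_j(\mu)\,h(k)/h(j).$$
In case (N), with $\lambda=j/k$,
$$\operatorname{cov}_j-(1-e^{-\lambda})\le\min\{\lambda^2/2,\varepsilon\}\le\sqrt\varepsilon\min\{\lambda,1\}.$$
Using (2) and $1-e^{-j/k}\le1-(1-1/k)^j$, we obtain
$$\theta\le r_h(k)+\sqrt\varepsilon\qquad\text{in case (N)}. \tag{6}$$

Second, take $x=\mu^{1/p}$ and $u=\mu^{1/q}$. Then $\|x\|_p=\langle u,x\rangle=1$, and $\Omega_h^*(u)^q=\theta/h(k)$ by (3). Thus
$$\Omega_h(x)\le h(k)^{1/q}\ \text{ in case (Y)},\qquad \Omega_h(x)\ge(h(k)/\theta)^{1/q}\ \text{ always}. \tag{7}$$
The norm is monotone in $|x|$, so rounding $x$ with small entrywise relative error preserves any gap in (7).

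Third, (1) and (2) give $r_h(k')\le(k'/k)\,r_h(k)$ for $k'\ge k$. Rounding $k$ up to a multiple of any fixed $\kappa$ shows that
$$\liminf_{i\to\infty}r_h(i\kappa)=\rho(h). \tag{8}$$

*Proof of Theorem 2.1, part 2.* Fix rationals $\rho'>\rho(h)$ and $\varepsilon>0$ with $\rho'+\sqrt\varepsilon<\alpha^{-q}$. Given a CSP with $M$ constraints, search for a multiple $k$ of $M^\ell$ with $r_h(k)<\rho'$.

Such a $k$ exists by (8). The search is effective, because restricting (1) to $j\le\lceil k\ln(1/\xi)\rceil$ determines $r_h(k)$ within a factor $1-\xi$. So $k$ is a computable function of $M$.

By (6) and (7), a polynomial-time $\alpha$-approximation distinguishes (Y) from (N) in time $F(M)|\Phi|^{O(1)}$. This contradicts ETH.

If $r_h(k)$ converges, then $k=M^\ell$ works for all large $M$. The reduction is then polynomial, and we start it from the PCP theorem. The same applies to LG($k$), for which $r_h(k)=1-(1-1/k)^k\to1-1/e$. $\square$

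## C Classification Proofs

*Proof of Theorem 2.2.* Fix an integer $i\ge1$. If $h(2k)/h(k)\to1$, then taking $j=2^ik$ gives $\rho\ge1-e^{-2^i}$. If the ratio tends to $2$, take $j=\lfloor k/2^i\rfloor$. Then $h(k)/h(j)\ge h(2^ij)/h(j)\to2^i$, so $\rho\ge2^i(1-e^{-2^{-i}})$. In both cases, letting $i\to\infty$ gives $\rho=1$.

Conversely, suppose $\rho=1$. Choose $j=j(k)$ so that the term in (1) tends to $1$, and put $t=j/k$. That term is the product of
$$P_k=\frac{1-(1-1/k)^j}{\min\{1,t\}}\qquad\text{and}\qquad Q_k=\min\{1,t\}\frac{h(k)}{h(j)}.$$
Both are at most $1$, so both tend to $1$. For $t\in[1/2,2]$ we have $P_k\le1-e^{-2}+o(1)$. Hence $t<1/2$ or $t>2$ for all large $k$.

For even $k$, admissibility gives $h(k)/h(k/2)\ge2Q_k$ in the first case and $h(2k)/h(k)\le1/Q_k$ in the second. Writing $d_i=h(2^{i+1})/h(2^i)\in[1,2]$, we find that every large $i$ satisfies
$$d_{i-1}\ge2-o(1)\qquad\text{or}\qquad d_i\le1+o(1).$$
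Once the error terms are below $1/2$, the second alternative at $i$ excludes the first at $i+1$, and so holds forever. Therefore $d_i\to1$ or $d_i\to2$.

Finally, for $2^i\le k<2^{i+1}$, admissibility gives
$$\max\{1,\ d_id_{i+1}/2\}\le h(2k)/h(k)\le\min\{2,\ d_id_{i+1}\}.$$
This extends the convergence to all $k$. $\square$

*Proof of Corollary 2.3.*

*Class 1.* Constant weights give a multiple of the latent group lasso. If $w_j=0$ for $j>K$, the unit ball is the convex hull of the atoms with $j\le K$ and the full $\ell_p$ ball of radius $h(K)^{-1/q}$.

*Class 2, algorithms.* Theorems 2.2 and 3.2 give the scheme for the norm. For the operators, let $C'\subseteq C\subseteq(1+\varepsilon)C'$ be compact convex sets containing $0$, and let $v',v$ be the projections of $y$ onto $C',C$. Their optimality conditions give
$$\langle y-v,\,v'-v\rangle\le0,\qquad\langle y-v',\,v/(1+\varepsilon)-v'\rangle\le0 .$$
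Adding these yields $\|v-v'\|_2^2\le\frac{\varepsilon}{1+\varepsilon}\langle y-v',v\rangle\le\varepsilon\|y\|_2^2$. Apply this to the primal balls for projection. For the proximal operator, apply it to the dual balls and use Moreau's identity.

*Class 2, hardness.* All weights are positive, and $w_k<w_1$ for large $k$. Use Lemma B.1 with such a $k$ and $\varepsilon=1/20$. Treating $j<k$, $j=k$ and $j>k$ separately, case (N) gives
$$\theta\le\max\Big\{\frac{(k-1)h(k)}{k\,h(k-1)},\ 0.7,\ \frac{h(k)}{h(k+1)}\Big\}<1 .$$
The resulting gap in (7) depends only on $k$, and resolving it takes $\mathrm{poly}(k)$ bits. The PCP theorem gives NP-hardness. Parameterized inapproximability excludes time $F(1/\varepsilon)\cdot\mathrm{poly}$.

*Class 3.* Here $\rho<1$, so Theorem 2.1 handles the norm. For the operators, take the instance from its proof and replace each element $i$ by $\lfloor R\mu_i\rfloor$ copies, where $R=\lceil n/\xi\rceil$. The uniform distribution on the $n'$ copies gives element $i$ total weight at most $\mu_i/(1-\xi)$.

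Put $\tau=h(k)^{1/q}(n')^{1/p}$. For a small constant $\xi$, there is then a constant $\beta<1$ such that
$$\Omega_h(\mathbf 1)\le\tau\ \text{ in case (Y)},\qquad\Omega_h^*(\mathbf 1)\le\beta n'/\tau\ \text{ in case (N)}.$$

The projection $x$ of $\mathbf 1$ onto $\{\Omega_h\le\tau\}$ equals $\mathbf 1$ in case (Y). In case (N), it satisfies $\langle\mathbf 1,x\rangle\le\beta n'$.

The proximal point $x$ of $\mathbf 1$ with $\lambda=\beta n'/\tau$ is $0$ in case (N). In case (Y), the condition $\Omega_h^*(\mathbf 1-x)\le\lambda$ gives $\langle\mathbf 1,x\rangle\ge(1-\beta)n'$.

For either operator, accuracy $(1-\beta)/3$ distinguishes the two cases. $\square$

*Proof of Proposition 5.1.* For all integers $j\ge0$, we have $1-(1-1/k)^j\le r_h(k)(j/k)^a$. Average over a Poisson variable $j$ of mean $tk$. Jensen's inequality gives $1-e^{-t}\le r_h(k)t^a$, so $r_h(k)\ge\rho_a$.

Substituting $t=j\ln\frac k{k-1}$ in (1) gives $r_h(k)\le\rho_a\big(k\ln\frac k{k-1}\big)^a$, which tends to $\rho_a$.

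The unique maximizer in the definition of $\rho_a$ solves $t/(e^t-1)=a$. The value at $t=1$ is $1-1/e$, so it is the maximum exactly when $a=1/(e-1)$. $\square$

## D Lower Bound for Extended Formulations

Write $\operatorname{rk}_+$ for nonnegative rank. Let $\deg_+f$ be the least $r$ such that $f$ is a sum of nonnegative functions of at most $r$ variables each. We use two more published results, in which $c_0,c_1,C$ are positive absolute constants.

- **Local consistency** [10, 19]. For all large $\nu$, there is a $\frac13$-far system of $\Theta(\nu)$ three-variable linear equations over $\mathbb F_2$ in $\nu$ variables, together with a linear functional $\widetilde{\mathbb E}$. This functional satisfies $\widetilde{\mathbb E}1=1$, is nonnegative on nonnegative functions of at most $c_0\nu$ variables, and vanishes on the indicator that any given equation is violated.
- **Lifting** [14]. For each $b$ there is a function $g:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. If $f:\{0,1\}^\nu\to\mathbb R_+$ has mean one and $b\ge C\log\nu$, then
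$$\operatorname{rk}_+\big[f(g(x_1,y_1),\dots,g(x_\nu,y_\nu))\big]_{x,y}\ge2^{c_1b\deg_+(f+C/\nu)} .$$

We write $g(x,y)$ for the vector of these $\nu$ bits. The next lemma passes from small cones to nonnegative rank. Its first step is the usual factorization argument, which goes back to Yannakakis [20].

**Lemma D.1.** *Let $B'$ have a $d$-conic formulation of size $s$. Let $S$ be the matrix of slacks of finitely many valid inequalities at finitely many points of $B'$, and suppose its entries are at most $1$. For every fixed $\zeta>0$, adding $\zeta$ to all entries gives a matrix of nonnegative rank $O(s^{d+1})$.*

*Proof.* Replace the product cone by its smallest face containing the feasible set. This face is a product of faces, and the affine slice meets its relative interior. Conic duality then writes each slack as a nonnegative constant plus $s$ linear forms, each nonnegative on one factor. Thus $S$ is a sum of $s+1$ matrices, each of rank at most $d$ and with entries in $[0,1]$.

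Let $W$ be one of them, of rank $d'\ge1$, and put $\delta=\zeta/(s+1)$. Choose rows $R_1,\dots,R_{d'}$ spanning a parallelepiped of maximum volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$.

Divide the cube of coefficients into cells of side at most $\delta/d'$, and pick a representative row in each occupied cell. Every row equals its representative plus $\sum_ie_iR_i$, with $|e_i|\le\delta/d'$. Moreover,
$$e_iR_i+\tfrac\delta{d'}\mathbf 1=\big(e_i+\tfrac\delta{d'}\big)R_i+\tfrac\delta{d'}(\mathbf 1-R_i).$$
Hence $\operatorname{rk}_+(W+\delta)\le\lceil2d/\delta\rceil^d+2d$, which also holds if $W=0$. Sum over the $s+1$ matrices. $\square$

*Proof of Theorem 4.1.* Fix $\varepsilon,\zeta>0$ with $\alpha(\rho(h)+2\sqrt\varepsilon)\le1-3\zeta$. Apply Lemma B.1, with $\gamma=1/3$, to the linear system on $\nu$ variables. The constants $\ell$ and $T$ do not depend on $\nu$. By (8), we may choose $k$ with $r_h(k)\le\rho(h)+\sqrt\varepsilon$. Questions in different copies are regarded as distinct, so there are $k$ questions $A$.

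For an assignment $z$, let $F(z)$ be the weight covered by the $k$ groups $G_{A,z|_A}$. Here a group is empty if $z$ violates an equation in $A$. Whether an element is covered depends on at most $3\ell T$ variables, and it is covered whenever its own equations hold. Consequently $\widetilde{\mathbb E}F=1$ for large $\nu$.

*The lifted groups.* Give each variable two $b$-bit strings $x_i,y_i$.

- A new element consists of an old element $\omega$ and values $y_i$ for the variables in its questions.
- A new group consists of a question $A$ and values $x_i$ for its variables.
- The group contains the element if $A$ is among the questions of $\omega$ and $\omega\in G_{A,g(x,y)|_A}$.

Discard empty groups and elements that lie in no group. The resulting collection has
$$N\le\mathrm{poly}(k,\nu)\,2^{3\ell(T+1)b}. \tag{9}$$

*The slack matrix.* For a full string $y$, let $\mu^y$ put weight $\mu_\omega$ on the copy of $\omega$ that agrees with $y$, if that copy was kept. On the support of $\mu^y$, each new group acts as an old group or as the empty set. Thus $\operatorname{cov}_j(\mu^y)\le\operatorname{cov}_j(\mu)$. By (3) and (6), the inequality
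$$\langle h(k)\mu^y,\cdot\rangle\le1-3\zeta$$
is valid on $\alpha B$, and so on $B'$.

A full string $x$ selects at most $k$ groups. The indicator of their union, divided by $h(k)$, lies in $B\subseteq B'$. Its slack in the inequality for $y$ is $1-3\zeta-F(g(x,y))$.

Put $f=1-2\zeta-F$. By (6), $\zeta\le f\le1$. If $B'$ has a formulation of size $s$, Lemma D.1 gives
$$\operatorname{rk}_+[f(g(x,y))]=O(s^{d+1}).$$

*The rank bound.* Let $\bar f\le1$ be the mean of $f$, and take $\nu>C/\zeta$. Then $\widetilde{\mathbb E}(f+C\bar f/\nu)<-\zeta$, so $\deg_+(f/\bar f+C/\nu)>c_0\nu$. The lifting theorem yields $s\ge2^{\Omega(b\nu)}$.

Fix $\nu$ and $k$, and let $b\to\infty$. By (9), $s\ge N^{\Omega(\nu)}$, with an implied constant independent of $\nu$. Since $\nu$ is arbitrary, no polynomial bound holds.

If $r_h(k)$ converges, or for LG($k$), take $k=M^\ell$ and $b=\lceil C\log\nu\rceil$ instead. Then $N=\nu^{O(1)}$, and so $s\ge2^{N^{\Omega(1)}}$. $\square$
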